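# Joint Time-Frequency Scattering of Chirps: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint time-frequency scattering transform describes frequency modulation by filtering a scalogram along both of its axes. Andén, Lostanlen, and Mallat made this precise by computing the transform of an exponential chirp up to three error terms. We give a shorter, self-contained proof of their theorem. Its starting point is that a chirp and its tangent sinusoid have close primitives, however high their frequency. One change of variables and one pointwise inequality then give the main term and all three errors together. The proof provides explicit constants and needs fewer hypotheses: the first-order wavelet need not have compact support, and the temporal wavelet need not have a positive envelope.

## I. Introduction

Many sounds are distinguished by the way their pitch changes over time. A representation intended for classification should keep this information even after averaging in time. The time scattering transform [1], [2] processes each frequency band separately and so loses much of it. Drawing on the cortical model of Chi, Ru, and Shamma [3], Andén, Lostanlen, and Mallat introduced the joint time-frequency scattering transform to recover it [4], [5]. Their main theorem [5, Theorem 1] expresses the second-order coefficients of an exponential chirp in terms of its chirp rate.

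Earlier work on frequency modulation concerned the wavelet transform itself. Delprat et al. [6] showed that it concentrates along a ridge which follows the instantaneous frequency. Error bounds based on Taylor expansion were given by Daubechies, Lu, and Wu [7, Estimate 3.5] and, for time-warped random processes, by Meynard and Torrésani [8]. These bounds grow with the frequency of the signal, so they are not uniform in time for an exponential chirp. For the joint transform, a derivation without error bounds appears in [4].

The only complete proof we know of is that of [5], which has three stages. The first approximates the scalogram by integrating by parts twice, the second time to cancel an exponentially growing factor introduced by the first. The second stage convolves this approximation in time and then in log-frequency, tracking four auxiliary error functions. The third carries the error of the first stage through the same two convolutions.

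This work replaces the first stage with an elementary identity for the primitive of a chirp. It replaces the other two with a single estimate of one double integral, so no error is passed from one convolution to the next. The underlying approximations are those of [5]: the scalogram is close to a ridge, the ridge is narrow, and the envelope of the temporal wavelet is nearly constant across it. The idea of gaining uniformity in time by integrating by parts also comes from [5]. None of the results of that paper are used.

Section II states the theorem and checks that it contains the original one. The whole proof is in the Appendix.

## II. Joint Scattering of Exponential Chirps

Section II-A recalls the transform, and Section II-B gives its value on an exponential chirp. Section II-C compares this statement with that of [5], while Section II-D discusses the choice of wavelets.

### A. Joint Time-Frequency Scattering

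We write $\widehat h(\omega)=\int h(t)e^{-2\pi i\omega t}\,dt$, where integrals without limits are over $\mathbb R$. Let $\psi$, $\psi^{(\mathrm t)}$, and $\psi^{(\mathrm f)}$ be integrable mother wavelets. For $\lambda,\mu,\ell\in\mathbb R$ and $s=\pm1$, set

$$
\psi_\lambda(t)=2^\lambda\psi(2^\lambda t),\qquad
\psi^{(\mathrm t)}_\mu(t)=2^\mu\psi^{(\mathrm t)}(2^\mu t),\qquad
\psi^{(\mathrm f)}_{\ell,s}(\lambda)=2^\ell\psi^{(\mathrm f)}(s2^\ell\lambda).
$$

A bounded signal $x$ has scalogram $X(t,\lambda)=|x*\psi_\lambda(t)|$. With $\Psi_{\mu,\ell,s}(t,\lambda)=\psi^{(\mathrm t)}_\mu(t)\,\psi^{(\mathrm f)}_{\ell,s}(\lambda)$, its second-order joint scattering coefficients are

$$
S_2x(t,\lambda,\mu,\ell,s)=|X*\Psi_{\mu,\ell,s}(\cdot,\lambda)|*\phi_T(t).
$$

Here $\phi_T(t)=T^{-1}\phi(t/T)$ is a lowpass filter with $\|\phi\|_1=1$. Any other normalization multiplies the error bounds below by $\|\phi\|_1$. Since $X$ is bounded, all these convolutions converge absolutely.

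Derivatives of wavelets are weak derivatives. If $\psi$ has jumps, as a truncated wavelet may, $|\psi'(v)|\,dv$ denotes its variation measure.

### B. Frequency Modulation

Let $x(t)=\exp(2\pi i\,2^{\alpha t})$ with $\alpha\neq0$, and let $\sigma$ be the sign of $\alpha$. The phase $\xi(t)=2^{\alpha t}$ has constant relative chirp rate $\xi''/\xi'=\alpha\log 2$. Its derivative, the instantaneous frequency, satisfies

$$
2^{-\lambda}\xi'(t)=\sigma\,2^{\alpha(t-t_0(\lambda))},
\qquad\text{where}\quad
t_0(\lambda)=\frac{\lambda}{\alpha}-\frac{\log|\log 2^\alpha|}{\log 2^\alpha}.
\tag{1}
$$

The chirp thus crosses the band $\lambda$ at time $t_0(\lambda)$. Its joint scattering coefficients are as follows.

**Theorem 1.** *Suppose that $\operatorname{supp}\psi^{(\mathrm f)}\subset[-A,A]$ and that*

$$
K=\int v^2|\psi'(v)|\,dv,\qquad
c_1=\int|u|\,|\widehat\psi(\sigma2^u)|\,du,\qquad
L=\|{\psi^{(\mathrm t)}}'\|_\infty
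$$

*are finite. Set $c_0=\int|\widehat\psi(\sigma2^u)|\,du$ and $E(t,\lambda)=|\psi^{(\mathrm t)}_\mu|*\phi_T(t-t_0(\lambda))$. Then*

$$
S_2x(t,\lambda,\mu,\ell,s)=\frac{c_0E(t,\lambda)}{|\alpha|}
\left|\widehat\psi^{(\mathrm f)}\!\left(-\frac{s2^{\mu-\ell}}{\alpha}\right)\right|
+\varepsilon(t,\lambda,\mu,\ell,s),
\tag{2}
$$

*where*

$$
\sup_t|\varepsilon|\le
C_1|\alpha|2^{-\lambda+2^{-\ell}A}+C_2\,2^{2\mu}|\alpha|^{-2}+C_3\,2^{2\mu-\ell}|\alpha|^{-2}.
\tag{3}
$$

*If $M$ denotes the Lipschitz constant of $\theta(t)=e^{-2\pi it}\psi^{(\mathrm t)}(t)$, the constants are*

$$
C_1=2\log(2)K\|\psi^{(\mathrm t)}\|_1\|\psi^{(\mathrm f)}\|_1,\qquad
C_2=c_1L\|\psi^{(\mathrm f)}\|_1,\qquad
C_3=c_0M\int|\gamma|\,|\psi^{(\mathrm f)}(\gamma)|\,d\gamma.
$$

These constants are finite. Indeed, $c_0\le2\|\psi\|_1+c_1$ and $M\le L+2\pi\|\psi^{(\mathrm t)}\|_\infty$, and an integrable Lipschitz function is bounded.

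We prove the theorem in the Appendix. The one delicate point is that (3) is uniform in $t$. On a window of fixed length, the phase difference between the chirp and its tangent sinusoid is proportional to $\xi'(t)$, which is unbounded. Passing to primitives divides by the frequency and removes exactly this factor.

### C. Relation to the Original Statement

The theorem in [5] makes the same assumptions on $\psi^{(\mathrm f)}$ and $L$. It also requires that $\psi$ have compact support, that $\|\psi\|_\infty$, $\|\psi'\|_1$, and $\int|u||\widehat\psi(2^u)|\,du$ be finite, and that $\theta$ be positive. Compact support and $\|\psi'\|_1<\infty$ give $K<\infty$, so Theorem 1 applies for every $\alpha>0$. Equation (2) is then exactly the formula of [5]. The strict error bound stated there is (3) with a common constant, and we may take $C=1+\max(C_1,C_2,C_3)$, which depends only on the three wavelets.

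Although [5] allows any real $\alpha$, its formula contains $1/\alpha$ and $\log\log2^\alpha$, so it is defined only for $\alpha>0$. Theorem 1 gives the correct form for $\alpha<0$, where the instantaneous frequency is negative.

The hypotheses of [5] suffice in this case too. They make $\widehat\psi$ Lipschitz, force $\widehat\psi(0)=0$, and give $|\widehat\psi(\omega)|\le\|\psi'\|_1/(2\pi|\omega|)$. Hence $|\widehat\psi(\pm2^u)|=O(2^{-|u|})$, and $c_1$ is finite for both signs. For $\alpha=0$, the signal is constant and $S_2x=0$.

### D. Choice of Wavelets

The experiments of [5] use Morlet wavelets $(e^{2\pi it}-\kappa)e^{-bt^2}$, with $\kappa$ chosen to give zero mean. These fall outside the original hypotheses, but $K$, $c_1$, and $L$ are finite for them. Our proof uses the support of $\psi^{(\mathrm f)}$ only to bound $\int2^\gamma|\psi^{(\mathrm f)}_{\ell,s}(\gamma)|\,d\gamma$ by $2^{2^{-\ell}A}\|\psi^{(\mathrm f)}\|_1$. If this integral is kept in the first term of (3), the theorem holds with all three wavelets of Morlet type.

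The values of the constants also matter when interpreting (2). If $\psi^{(\mathrm f)}$ has zero mean, then $|\widehat\psi^{(\mathrm f)}(\omega)|\le2\pi|\omega|\int|\gamma||\psi^{(\mathrm f)}(\gamma)|\,d\gamma$. Since $|E|\le2^\mu\|\psi^{(\mathrm t)}\|_\infty$, the main term is at most $2\pi\|\psi^{(\mathrm t)}\|_\infty/M$ times the last term of (3). For the main term to dominate this error bound, the envelope $\theta$ must therefore vary slowly compared with the oscillation $e^{2\pi it}$.

## III. Conclusion

The chirp theorem for joint time-frequency scattering follows from a bound on a primitive and one estimate of a double integral. The resulting statement has explicit constants and extends to the wavelets used in practice. The bound on the primitive holds for every phase with bounded relative chirp rate, so it may also help in analyzing more general frequency modulations.

## Appendix

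**Lemma 1.** *Let $x=\exp(2\pi i\,\xi)$, where $\xi$ is a real $C^2$ function with $\xi'\ne0$ and $|\xi''/\xi'|\le\rho$ everywhere. Let $\psi$ be integrable with $K=\int v^2|\psi'(v)|\,dv<\infty$. Then, for all $t$ and $\lambda$,*

$$
\big|x*\psi_\lambda(t)-x(t)\,\widehat\psi(2^{-\lambda}\xi'(t))\big|\le2\rho K\,2^{-\lambda}.
\tag{4}
$$

*Proof.* By translation, we may take $t=0$. Let $\omega=\xi'(0)$, let $y(v)=x(0)e^{2\pi i\omega v}$ be the tangent sinusoid, and let $D(v)=\int_0^v(x-y)$. We claim that $|D(v)|\le2\rho v^2$.

For $\rho|v|\ge1$, this follows from $|D(v)|\le2|v|$. For $\rho|v|\le1$, set $r=1-\xi'/\omega$. Since $|\log(\xi'(v)/\omega)|\le\rho|v|$ and $|e^a-1|\le2|a|$ for $|a|\le1$, we have $|r(v)|\le2\rho|v|$ on this range. Now

$$
D(v)=\int_0^v r\,x+\frac{x(v)-y(v)}{2\pi i\omega},
$$

because both sides vanish at $0$ and have derivative $x-y$. The arguments of $x(v)$ and $y(v)$ differ by $2\pi\omega\int_0^vr$. Each term on the right therefore has modulus at most $\big|\int_0^v|r|\big|\le\rho v^2$, which proves the claim.

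Integrating by parts, the left side of (4) equals

$$
|D'*\psi_\lambda(0)|=|D*\psi_\lambda'(0)|\le2\rho\int v^2|\psi_\lambda'(v)|\,dv=2\rho K\,2^{-\lambda}.
$$

There are no boundary terms, since $|D(v)|\le2|v|$ and integrability gives $v\psi_\lambda(v)\to0$ along some sequences $v\to\pm\infty$. ∎

*Proof of Theorem 1.* Fix $t$ and $\lambda$, and write $g=\psi^{(\mathrm t)}_\mu$, $f=\psi^{(\mathrm f)}_{\ell,s}$, $G(u)=|\widehat\psi(\sigma2^u)|$, and $\tau=t-t_0(\lambda)$. In the convolution, we replace the time lag $v$ by the variable $u$ given by $v=\tau+(\gamma-u)/\alpha$:

$$
X*\Psi_{\mu,\ell,s}(t,\lambda)=\frac1{|\alpha|}\iint X(t-v,\lambda-\gamma)\,g(v)\,f(\gamma)\,du\,d\gamma.
\tag{5}
$$

By (1), $2^{\gamma-\lambda}\xi'(t-v)=\sigma2^u$. Lemma 1 with $\rho=|\alpha|\log2$ thus shows that $X(t-v,\lambda-\gamma)$ is within $2\rho K2^{\gamma-\lambda}$ of $G(u)$.

The functions $g(z)$ and $e^{-2\pi i2^\mu z}g(z)=2^\mu\theta(2^\mu z)$ have Lipschitz constants $2^{2\mu}L$ and $2^{2\mu}M$. We use the first to move from $v$ to $\tau+\gamma/\alpha$, and the second to move from there to $\tau$. Together with $|ab-a'b'|\le|a-a'||b|+|a'||b-b'|$, this gives

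$$
\begin{aligned}
&\big|X(t-v,\lambda-\gamma)\,g(v)-G(u)\,g(\tau)\,e^{2\pi i2^\mu\gamma/\alpha}\big|\\
&\qquad\le2\rho K\,2^{\gamma-\lambda}|g(v)|+\frac{2^{2\mu}}{|\alpha|}\,G(u)\,\big(L|u|+M|\gamma|\big).
\end{aligned}
\tag{6}
$$

We insert (6) into (5). Since $\int G=c_0$, $\int|u|G=c_1$, and $|\alpha|^{-1}\int|g(v)|\,du=\|\psi^{(\mathrm t)}\|_1$, we obtain

$$
\begin{aligned}
&\Big|X*\Psi_{\mu,\ell,s}(t,\lambda)-\frac{c_0}{|\alpha|}\,g(\tau)\,\widehat f\Big(-\frac{2^\mu}{\alpha}\Big)\Big|\\
&\qquad\le\int\Big(2\rho K\|\psi^{(\mathrm t)}\|_1\,2^{\gamma-\lambda}+\frac{2^{2\mu}}{\alpha^2}\big(c_1L+c_0M|\gamma|\big)\Big)|f(\gamma)|\,d\gamma.
\end{aligned}
\tag{7}
$$

By dilation, $\widehat f(\omega)=\widehat\psi^{(\mathrm f)}(s2^{-\ell}\omega)$, $\|f\|_1=\|\psi^{(\mathrm f)}\|_1$, $\int|\gamma||f|=2^{-\ell}\int|\gamma||\psi^{(\mathrm f)}|$, and $|\gamma|\le2^{-\ell}A$ on the support of $f$. The right side of (7) is therefore at most that of (3). This bound does not depend on $t$, so it persists when we take the modulus of each term on the left and convolve with $\phi_T$. This gives (2) and (3). ∎
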